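\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\oX}{\overline{X}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\os}{\overline{\sigma}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\pn}{p_{\mathrm{noise}}}

\begin{document}
\title[A short proof for CDPMs]{A Short Proof of the Error Bound for Contractive Diffusion Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Contractive diffusion probabilistic models (CDPMs) were introduced by Tang and Zhao, who bounded their sampling error in Wasserstein distance. The hard part of that bound is a discretization error $C\sqrt{\delta}$, with $\delta$ the step size and $C$ independent of the horizon $T$. We give a short proof. Suitably interpolated, the Euler--Maruyama scheme has exactly the same noise as the backward process, so the whole bound follows from one classical inequality for ordinary differential equations. The proof also shows how small $\delta$ has to be. A separate elementary argument covers the integrated form of the contraction hypothesis, which the original proof does not reach.
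\end{abstract}

\maketitle

\section{Introduction}
\label{sc1}

Diffusion probabilistic models (DPMs) generate data by running a stochastic differential equation (SDE) backward in time \cite{Song20}. The sampler starts from an approximate prior, follows an estimated score, and moves in discrete steps. Each of the three resulting errors may be amplified over the horizon $T$. Tang and Zhao \cite{TZ} proposed to prevent this by making the backward process contractive. They proved a bound for the first two errors \cite[Theorem 2]{TZ}, and the bound $C\sqrt\delta$ for the third \cite[Theorem 6]{TZ}.

The first of these theorems has a short coupling proof. The second takes a contraction lemma, two local error estimates, an analysis of cross terms following \cite{MT04}, a moment bound, and a recursion over the steps. This suggests a question:
\[
\textit{Does the discretization error need an argument of its own?}
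\]
We show that it does not, for the following reason:
\[
\textit{The scheme is the backward SDE with a \textbf{drift error} of size } \sqrt\delta.
\]

The idea is that two processes with the same additive noise differ by an absolutely continuous path, whose length can be differentiated directly. The scheme does not quite have the same noise as the SDE, since it freezes the diffusion coefficient. We move this discrepancy into the drift, spreading it evenly over each step. The new drift looks one step into the future, but a pathwise argument does not need adaptedness. The note has three parts.

\smallskip
{\bf Methodology}: One comparison inequality (Lemma \ref{lem}) is applied to three processes. The continuous sampler gives the initialization and score errors, an Ornstein--Uhlenbeck (OU) process gives the moment bound, and the interpolated scheme gives the discretization error. No cross terms, conditional expectations, stability estimate for the scheme, or recursion over the steps are needed.

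\smallskip
{\bf Theory}: We obtain Theorems 2 and 6 of \cite{TZ} under their original hypotheses. For a contraction rate $\alpha>0$ and a diffusion coefficient bounded by $R_\sigma$, the Wasserstein error of the sampler is at most
\begin{equation}
\label{eq:total}
\underbrace{\eta\, e^{-\alpha T}}_{\text{initialization}}
+\underbrace{\alpha^{-1}R_\sigma^2\,\varepsilon\,(1-e^{-\alpha T})}_{\text{score}}
+\underbrace{C\sqrt\delta}_{\text{discretization}},
\end{equation}
where $\eta$ and $\varepsilon$ measure the errors in the prior and the score. The contraction hypothesis of \cite[Theorem 6]{TZ} is stated in a pointwise and an integrated form, and the proof there uses the pointwise one. Our replacement for that proof is Appendix C, together with the few lines of Appendix A. Appendix D is needed only for the integrated form.

\smallskip
{\bf Examples}: The bound holds for small $\delta$. We show that the threshold cannot in general be independent of $T$, even for the contractive OU model. It is independent of $T$ under pointwise contraction, provided that the prior does not spread too fast.

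\smallskip
\noindent
{\bf Literature review}.
The shortest related argument that we know is Dalalyan's \cite{Dal17} for the Langevin algorithm. It already avoids cross terms by the triangle inequality in $L^2$. It combines a recursion with three separate lemmas, on the contraction of the Euler map, the second moment of the drift, and the one-step error, and it uses a gradient drift and a stationary solution. Gao, Nguyen and Zhu \cite{GNZ} use a recursion of this kind for DPMs with linear forward drift and strongly log-concave data. Fang and Giles \cite{FG17} prove a uniform strong error of order $1/2$ for autonomous contractive SDEs, after a separate stability theorem for the scheme. Schuh and Souttar \cite{SS24} derive uniform bounds for time-homogeneous dynamics, taking contraction, local error and moment control as three inputs.

Our tools are classical. Lemma \ref{lem} is the defect estimate of Dahlquist and Lozinskii (see \cite[Section I.10]{HNW}), applied along the synchronous coupling that is also used in \cite{TZ}. Treating a scheme as a perturbation of the SDE is the viewpoint of Hutzenthaler and Jentzen \cite{HJ14}. Exponentially weighted norms are standard, as is subtracting an OU process from a dissipative equation \cite{DZ96}. In Appendix D we condition on an earlier time so that the noise smooths the drift, an idea taken from the work on irregular drifts, e.g.\ \cite{BDG21}. Our contribution is the choice of interpolation, and the resulting reduction of the whole bound to one lemma.

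\medskip
Section \ref{sc2} fixes the notation. Section \ref{sc3} states the results, Section \ref{sc4} gives the examples, and Section \ref{sc5} concludes. The proofs are in the Appendix.

\section{Background on Score-based Diffusion Models}
\label{sc2}

\subsection{Forward and backward SDEs}
Let $b, s_\theta:\mathbb{R}_+\times\mathbb{R}^d\to\mathbb{R}^d$ and $\sigma:\mathbb{R}_+\to\mathbb{R}_+$. The forward process solves $dX_t=b(t,X_t)\,dt+\sigma(t)\,dB_t$ with $X_0\sim\pd$, and has density $p(t,\cdot)$ at time $t$. The function $s_\theta$ is an estimate of the score $\nabla\log p$. Put
\[
\os(t):=\sigma(T-t),\qquad F(t,x):=-b(T-t,x)+\os^2(t)\,s_\theta(T-t,x).
\]
The backward process used for sampling is
\begin{equation}
\label{eq:back}
d\oX_t=F(t,\oX_t)\,dt+\os(t)\,dB_t,\qquad \oX_0\sim\pn,
\end{equation}
where $\oX_0$ is square integrable and independent of $B$. Let $F^*$ be defined like $F$, with $\nabla\log p$ in place of $s_\theta$. As in \cite{TZ}, we work in the setting where time reversal \cite{HP86} holds: the solution of
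\begin{equation}
\label{eq:true}
dY_t=F^*(t,Y_t)\,dt+\os(t)\,dB_t,\qquad Y_0\sim p(T,\cdot),
\end{equation}
satisfies $Y_T\sim\pd$. This is used only in Theorem \ref{thm:cont}.

\subsection{Euler--Maruyama scheme}
Let $\delta=T/N$, $t_k=k\delta$ and $\hX_0=\oX_0$. The scheme is
\begin{equation}
\label{eq:EM}
\begin{aligned}
\hX_{k+1}&=\hX_k+\delta F_k(\hX_k)+\os(t_k)(B_{t_{k+1}}-B_{t_k}),\\
F_k(x)&:=-b(T-t_k',x)+\os^2(t_k)\,s_\theta(T-t_k,x).
\end{aligned}
\end{equation}
Section 3 of \cite{TZ} takes $t'_k=t_{k+1}$, and Appendix F there takes $t'_k=t_k$. We allow both.

We write $\|Z\|:=(\E|Z|^2)^{1/2}$. For a deterministic scalar function $\phi$, we use without further mention the isometry $\|\int\phi\,dB\|^2=d\int\phi^2\,dt$.

\section{Theory for contractive DPMs}
\label{sc3}

The Wasserstein-2 error of the sampler splits as
\begin{equation}
\label{eq:split}
W_2(\pd,\hX_N)\le W_2(\pd,\oX_T)+\|\oX_T-\hX_N\|.
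\end{equation}
One lemma controls both terms. Say that a process $V$ \emph{has drift} $v$ if
\[
V_t=V_0+\int_0^t v_s\,ds+\int_0^t\os(s)\,dB_s,\qquad 0\le t\le T.
\]
Here $v$ is any measurable process with integrable paths. It need not be adapted.

\begin{lemma}
\label{lem}
Suppose that $(x-y)\cdot(G(t,x)-G(t,y))\le-\lambda(t)|x-y|^2$ for all $t,x,y$, with $G$ measurable and $\lambda$ integrable. If $U$ has drift $G(t,U_t)$ and $V$ has drift $v$, then
\[
\|U_t-V_t\|\le e^{-\int_0^t\lambda}\,\|U_0-V_0\|+\int_0^t e^{-\int_s^t\lambda}\,\|G(s,V_s)-v_s\|\,ds.
\]
\end{lemma}

See Appendix A for the proof.

\subsection{Sampling error in continuous time}
We begin with the first term of \eqref{eq:split}, under the hypotheses of \cite[Assumption 1]{TZ}.

\begin{assump}
\label{as:1}
There are an integrable function $r_b$ and constants $L,\varepsilon>0$ such that, for all $t,x,y$:
\begin{enumerate}
\item $(x-y)\cdot(b(t,x)-b(t,y))\ge r_b(t)|x-y|^2$;
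\item $|\nabla\log p(t,x)-\nabla\log p(t,y)|\le L|x-y|$;
\item $\|s_\theta(t,\oX_{T-t})-\nabla\log p(t,\oX_{T-t})\|\le\varepsilon$.
\end{enumerate}
\end{assump}

\begin{theorem}
\label{thm:cont}
Under Assumption \ref{as:1}, put $\eta:=W_2(p(T,\cdot),\pn)$ and $A(t):=\int_0^t(r_b-L\sigma^2)\,ds$. Then
\begin{equation}
\label{eq:cont}
W_2(\pd,\oX_T)\le\eta\,e^{-A(T)}+\varepsilon\int_0^T\sigma^2(t)\,e^{-A(t)}\,dt.
\end{equation}
Consequently, for every $h>0$ and $u(t):=\int_{T-t}^T(-2r_b+(2L+2h)\sigma^2)\,ds$,
\begin{equation}
\label{eq:contTZ}
W_2^2(\pd,\oX_T)\le\eta^2e^{u(T)}+\frac{\varepsilon^2}{2h}\int_0^T\sigma^2(t)\,e^{u(T)-u(T-t)}\,dt.
\end{equation}
\end{theorem}

Appendix B contains the proof. The bound \eqref{eq:contTZ} is \cite[Theorem 2]{TZ}, and we use the same coupling. Differentiating the distance instead of its square removes the parameter $h$.

\subsection{Discretization error}
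For the second term of \eqref{eq:split}, the coefficients must be regular.

\begin{assump}
\label{as:2}
There are constants $L_\sigma,R_\sigma,L_b,L_s>0$ such that, for all $t,t',x,y$:
\begin{enumerate}
\item $|\sigma(t)-\sigma(t')|\le L_\sigma|t-t'|$ and $\sigma(t)\le R_\sigma$;
\item $|b(t,x)-b(t',y)|\le L_b(|t-t'|+|x-y|)$;
\item $|s_\theta(t,x)-s_\theta(t',y)|\le L_s(|t-t'|+|x-y|)$.
\end{enumerate}
\end{assump}

This is \cite[Assumption 4]{TZ} without its growth condition on $s_\theta(T,\cdot)$, which we do not need. The contraction hypothesis is \cite[Assumption 5]{TZ}.

\begin{assump}
\label{as:3}
For some $\beta>0$, either
\begin{equation}
\label{eq:point}
r_b(t)-L_s\sigma^2(t)\ge\beta\quad\text{for all }t\in[0,T],
\end{equation}
or, more weakly,
\begin{equation}
\label{eq:int}
\int_{T-t}^T(r_b(s)-L_s\sigma^2(s))\,ds\ge\beta t\quad\text{for all }t\in[0,T].
\end{equation}
\end{assump}

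\begin{theorem}
\label{thm:disc}
Under Assumptions \ref{as:1}(1), \ref{as:2} and \ref{as:3}, there is a constant $C$, independent of $\delta$ and $T$, such that
\begin{equation}
\label{eq:disc}
\|\oX_T-\hX_N\|\le C\sqrt\delta\quad\text{for all sufficiently small }\delta.
\end{equation}
More precisely:
\begin{enumerate}
\item[(i)] If \eqref{eq:point} holds, there are $C_0,\delta_0>0$, depending only on $d,\beta,L_\sigma,R_\sigma,L_b,L_s$, such that
\[
\|\oX_T-\hX_N\|\le C_0(\sqrt\delta+M\delta)\quad\text{for }\delta\le\delta_0,
\]
where $M:=1+|b(0,0)|+|s_\theta(0,0)|+e^{-\beta T/2}\|\oX_0\|$.
\item[(ii)] In either case, $\|\oX_T-\hX_N\|=O(\delta^{2/3})$ as $\delta\to0$, with $T$ and the model fixed.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) are proved in Appendices C and D. The statement \eqref{eq:disc} is \cite[Theorem 6]{TZ}. Under \eqref{eq:point}, it follows from (i) with $C=2C_0$ for $\delta\le\min(\delta_0,M^{-2})$. For given $b,\sigma,s_\theta$, this threshold can be taken independent of $T$ whenever $\|\oX_0\|=O(e^{\beta T/2})$. That includes priors with bounded second moment, which the bound $\E|\oX_t|^2\le C$ invoked in \cite[Appendix F]{TZ} presupposes.

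Under \eqref{eq:int} alone, \eqref{eq:disc} follows from (ii) with $C=1$ and a threshold depending on $T$. This case needs a different argument because \eqref{eq:int} damps only the errors made at time $0$, while the scheme makes an error at every step.

Finally, suppose that Assumptions \ref{as:1}, \ref{as:2} and \ref{as:3} hold, and that $r_b-L\sigma^2\ge\alpha>0$. Then $A(t)\ge\alpha t$, and \eqref{eq:split}, \eqref{eq:cont} and \eqref{eq:disc} bound $W_2(\pd,\hX_N)$ by \eqref{eq:total} for small $\delta$.

\section{Examples}
\label{sc4}

Two examples in dimension one explain why the threshold in \eqref{eq:disc} may depend on $T$. In both, $\delta\in(0,1)$ is fixed and $T=N\delta\to\infty$.

\subsection{Contractive OU has a wide prior}
Let $b(t,x)=x$, $\sigma=\sqrt2$ and $\pn=\mathcal N(0,e^{2T}-1)$, which is a contractive OU model of \cite{TZ}. Take $\pd=\mathcal N(0,1)$ and $s_\theta=0$. Then $p(t,\cdot)=\mathcal N(0,2e^{2t}-1)$ and $\|\oX_{T-t}\|^2\le e^{2t}+1$. So all the assumptions hold, including \eqref{eq:point}, with $r_b=L=1$, $\varepsilon^2=2$, $L_s=1/4$ and $\beta=1/2$. The error is $(e^{-T}-(1-\delta)^N)\oX_0$ plus an independent centered term. Since $1-\delta<e^{-\delta}$,
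\[
\|\oX_T-\hX_N\|\ge\big(e^{-T}-(1-\delta)^N\big)\sqrt{e^{2T}-1}\longrightarrow1.
\]
Hence no threshold in \eqref{eq:disc} works for all $T$.

\subsection{Integrated contraction allows late expansion}
Let $b(t,x)=s_\theta(t,x)=x$, $\pn=\mathcal N(0,1)$ and $T\ge24$. Let $\os$ equal $1/\sqrt2$ on $[0,5T/6]$ and $\sqrt2$ on $[7T/8,T]$, and be linear in between. Assumptions \ref{as:1}(1) and \ref{as:2} hold with constants independent of $T$. So does \eqref{eq:int}, because
\[
\int_0^t(1-\os^2)\,ds\ge\frac t2-\frac32\Big(t-\frac{5T}6\Big)_+\ge\frac t4.
\]
The error is a multiple of $\oX_0$ plus $\int_0^T\phi\,dB$, where $\phi$ is deterministic and $\phi(t)-\sqrt2e^{T-t}$ is constant on each step contained in $[7T/8,T]$. On the first such step, $\phi'\le-e^{T/8-2}$. Therefore $\|\oX_T-\hX_N\|^2\ge e^{T/4-4}\delta^3/12\to\infty$, although $M\le2$. So (i) fails if \eqref{eq:point} is weakened to \eqref{eq:int}.

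\section{Conclusion}
\label{sc5}

For a contractive backward process, score estimation and discretization are both perturbations of the drift, and one pathwise inequality controls them. The size of the prior affects the discretization error only at order $\delta$. We have not optimized the rate in $\delta$, or the exponent $\beta/2$ in the definition of $M$.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{lem}}
The noise cancels in $D:=U-V$, so $D$ and $|D|$ have absolutely continuous paths. For almost every $t$,
\[
D_t\cdot D_t'=D_t\cdot(G(t,U_t)-v_t)\le-\lambda(t)|D_t|^2+|D_t|\,|G(t,V_t)-v_t|.
\]
Hence $|D_t|'\le-\lambda(t)|D_t|+|G(t,V_t)-v_t|$ almost everywhere. (Where $D_t=0$, the function $|D|$ has a minimum, so its derivative vanishes if it exists.) Multiply by $e^{\int_0^t\lambda}$, integrate, and take $L^2$ norms using Minkowski's inequality. \qed

\subsection*{B. Proof of Theorem \ref{thm:cont}}
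Drive \eqref{eq:back} and \eqref{eq:true} by the same $B$, with $(Y_0,\oX_0)$ an optimal coupling independent of $B$. Apply Lemma \ref{lem} with $G=F^*$, $U=Y$, $V=\oX$ and $\lambda(t)=(r_b-L\sigma^2)(T-t)$. Since $\|F^*(t,\oX_t)-F(t,\oX_t)\|\le\varepsilon\,\os^2(t)$, this gives \eqref{eq:cont}.

Let $S(t):=2h\int_0^t\sigma^2\,ds$. By Cauchy--Schwarz, the square of the right side of \eqref{eq:cont} is at most
\[
\Big(\eta^2e^{S(T)-2A(T)}+\frac{\varepsilon^2}{2h}\int_0^T\sigma^2e^{S-2A}\,dt\Big)\Big(e^{-S(T)}+\int_0^T2h\sigma^2e^{-S}\,dt\Big).
\]
The second factor equals $1$, and $S(t)-2A(t)=u(T)-u(T-t)$. This proves \eqref{eq:contTZ}. \qed

\subsection*{C. Proof of Theorem \ref{thm:disc}(i)}
Let $\delta\le1$, and let $\lesssim$ hide constants depending only on $d,\beta,L_\sigma,R_\sigma,L_b,L_s$. By Assumption \ref{as:2}, the functions $b$, $s_\theta$ and $\sigma^2$ are Lipschitz and $\sigma^2$ is bounded. So for $t\in[t_k,t_{k+1}]$,
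\begin{equation}
\label{eq:coef}\tag{C.1}
\begin{aligned}
|F(t,x)|+|F_k(x)|&\lesssim M+T-t+|x|,\\
|F(t,y)-F_k(x)|&\lesssim|y-x|+\delta\,(M+T-t+|x|).
\end{aligned}
\end{equation}
We measure processes by $\|Z\|_*:=\sup_{t\le T}e^{-\beta(T-t)/2}\|Z_t\|$. The function $T-t$ has norm at most $1/\beta$. By \eqref{eq:point}, Lemma \ref{lem} applies with $G=F$, $U=\oX$ and $\lambda=\beta$. As $\int_0^te^{-\beta(t-s)/2}ds\le2/\beta$, every process $V$ with drift $v$ satisfies
\begin{equation}
\label{eq:key}\tag{C.2}
\|\oX-V\|_*\le e^{-\beta T/2}\|\oX_0-V_0\|+\frac2\beta\,\|F(\cdot,V)-v\|_*.
\end{equation}
We make two choices of $V$.

\smallskip
{\bf Step 1}. The OU process $Z_t:=\int_0^te^{s-t}\,\os(s)\,dB_s$ has drift $-Z_t$, and $\|Z_t\|\le R_\sigma\sqrt d$. By \eqref{eq:key} and \eqref{eq:coef},
\[
\|\oX\|_*\le\|Z\|_*+\|\oX-Z\|_*\lesssim M.
\]

{\bf Step 2}. Let $V$ start at $\oX_0$ and have, between $t_k$ and $t_{k+1}$, the drift
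\[
v_t:=F_k(\hX_k)+\zeta_k,\qquad\zeta_k:=\frac1\delta\int_{t_k}^{t_{k+1}}(\os(t_k)-\os(s))\,dB_s.
\]
Its increment over each step is that of \eqref{eq:EM}, so $V_{t_k}=\hX_k$ for all $k$. We have $\|\zeta_k\|\le L_\sigma\sqrt{d\delta}$ and $\|V_t-\hX_k\|\le\delta\|v_t\|+R_\sigma\sqrt{d\delta}$. Hence \eqref{eq:coef} gives
\begin{equation}
\label{eq:defect}\tag{C.3}
\|F(t,V_t)-v_t\|\lesssim\sqrt\delta+\delta\,(M+T-t+\|V_{t_k}\|).
\end{equation}
The weight changes by a factor of at most $e^{\beta/2}$ over one step. So \eqref{eq:key}, \eqref{eq:defect} and Step 1 yield
\[
\|\oX-V\|_*\lesssim\sqrt\delta+\delta\,(M+\|V\|_*)\lesssim\sqrt\delta+\delta M+\delta\,\|\oX-V\|_*.
\]
These norms are finite, since each $\hX_k$ is in $L^2$ by \eqref{eq:coef}. For $\delta\le\delta_0$ the last term is absorbed on the left, and $\|\oX_T-\hX_N\|\le\|\oX-V\|_*\lesssim\sqrt\delta+M\delta$. \qed

\subsection*{D. Proof of Theorem \ref{thm:disc}(ii)}
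Here $O(\cdot)$ is a bound in $L^2$, uniform in $k$ and $t$, whose constant may depend on $T$ and the model. Keep $V$ from Step 2 of Appendix C, and put $\Delta_t:=F(t,V_t)-v_t$. The estimates \eqref{eq:coef} and \eqref{eq:defect} did not use contraction. Independence of the increments of $B$ gives $\|\hX_{k+1}\|^2\le(1+O(\delta))\|\hX_k\|^2+O(\delta)$. Hence $\hX_k$, $v_t$ and $V_t$ are $O(1)$, and $\Delta_t=O(\sqrt\delta)$.

The maps $F(t,\cdot)$ and $F_k$ are Lipschitz with constant $K:=L_b+R_\sigma^2L_s$, and
\[
\oX_t-V_t=\int_0^t\big(F(s,\oX_s)-F(s,V_s)\big)\,ds+\int_0^t\Delta_s\,ds.
\]
By Gr\"onwall's inequality, $\|\oX_T-\hX_N\|\le e^{KT}\sup_t\|\int_0^t\Delta_s\,ds\|$. An incomplete step contributes $O(\delta^{3/2})$ to the last integral. It therefore suffices to prove that, uniformly in $n\le N$,
\[
\sum_{k<n}\rho_k=O(\delta^{2/3}),\qquad\text{where }\rho_k:=\int_{t_k}^{t_{k+1}}\Delta_t\,dt.
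\]
Let $m:=\lceil\delta^{-1/3}\rceil$, and let $\mathcal F_t$ be generated by $\oX_0$ and $(B_s)_{s\le t}$.

\smallskip
{\bf Step 1}. Fix $k\ge m$ and put $a:=t_{k-m}$. For $t\in[t_k,t_{k+1})$,
\[
V_t=\hX_{k-m}+\os(a)(B_t-B_a)+O(m\delta),\qquad
\Delta_t=F_k(V_t)-F_k(V_{t_k})-\zeta_k+O(\delta).
\]
The first holds because $v=O(1)$ and $\os$ is Lipschitz, and the second follows from \eqref{eq:coef}. Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. The random function
\[
\psi(q):=\int F_k\big(\hX_{k-m}+\os(a)\,q\,z\big)\,\gamma(dz)
\]
is Lipschitz with constant $KR_\sigma\sqrt d$. Since $\E(\zeta_k\,|\,\mathcal F_a)=0$ and $t_k-a=m\delta$,
\[
\E(\Delta_t\,|\,\mathcal F_a)=\psi(\sqrt{t-a})-\psi(\sqrt{t_k-a})+O(m\delta)=O\big(\sqrt{\delta/m}+m\delta\big)=O(\delta^{2/3}).
\]

{\bf Step 2}. Put $P_k:=\E(\rho_k\,|\,\mathcal F_{t_{k-m}})$ for $k\ge m$, and $P_k:=0$ for $k<m$. Step 1 gives $P_k=O(\delta^{5/3})$. The variable $\rho_k-P_k$ is $O(\delta^{3/2})$ and $\mathcal F_{t_{k+1}}$-measurable. Two such variables are thus orthogonal when their indices differ by more than $m$. As $N=T/\delta$,
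\[
\Big\|\sum_{k<n}\rho_k\Big\|\le\sqrt{N(2m+1)}\;O(\delta^{3/2})+N\,O(\delta^{5/3})=O(\delta^{2/3}),
\]
which completes the proof. \qed

\end{document}
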